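# Oracle-Efficient Hybrid Learning in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid learning, the environment is stochastic and unknown, while the rewards are chosen by an adversary. For supervised problems, recent work obtains statistical rates in this model from an optimization oracle. When the learner's decisions determine what it observes, as in reinforcement learning, efficient rate-optimal algorithms have been designed one model class at a time.

We give a single black-box reduction for every class of environments. The adversary is constrained to a $d$-dimensional linear class of rewards, and the learner receives only bandit feedback. Suppose some algorithm has regret $Cn^{\alpha}$, with $\alpha\ge 1/2$, for each fixed and known reward in the class. With polynomial overhead, we turn it into an algorithm with regret $\tilde O(\mathrm{poly}(d)\,CT^{\alpha})$ against every oblivious adversary. Against adaptive adversaries the exponent becomes $(2+\alpha)/(5-2\alpha)$, and we prove that this is optimal. In particular, $\sqrt T$ becomes $T^{5/8}$. As corollaries, we obtain $\sqrt T$ regret under oblivious adversarial rewards for weakly revealing POMDPs, factored MDPs, and problems of low Bellman eluder dimension.

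## 1 Introduction

Learning theory has two standard models of where data comes from: a fixed distribution, or an adversary. The hybrid model of Lazaric and Munos (2009) combines them. The environment follows a fixed unknown law, and an adversary decides which outcomes are rewarded. The central question is whether this model is any harder than the stochastic one, statistically or computationally.

Okoroafor, Kleinberg and Kim (2026) studied this question for supervised learning. They showed that a linear optimization oracle yields statistical rates when the adversary is constrained to a known function class. Buzaglo and Hazan (2026) removed the constraint for binary classification. Both results rely on the learner being passive: it samples the same distribution whatever it does, and consulting the oracle costs no regret.

An interactive learner has neither advantage. It must explore to find a good policy, and it pays for exploration under rewards that keep changing. Progress here has come from opening up particular models. For linear MDPs, polynomial-time $\sqrt T$ regret was known for stochastic rewards by 2020. For adversarial rewards with bandit feedback it was obtained only in 2026.

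We show that the model need not be opened up. Against an oblivious adversary constrained to a finite-dimensional class, any stochastic learner can be used as an oracle, and its regret exponent is preserved. We also determine exactly how much is lost when the adversary is adaptive.

### 1.1 Problem Formulation

Let $\Pi$ be a set of policies and $\mathcal O$ a set of observations. An *environment* $M$ assigns a distribution $M(\pi)$ on $\mathcal O$ to each policy. Nature fixes an unknown $M$ in an arbitrary class $\mathcal M$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A known map $\phi:\mathcal O\to\mathbb B$ defines the adversary's class
$$\mathcal R=\{o\mapsto\langle\phi(o),\theta\rangle:\theta\in\mathbb B\}.$$
In each round $t=1,\dots,T$:

1. The adversary selects a hidden $\theta_t\in\mathbb B$.
2. The learner selects a policy $\pi_t$, possibly at random.
3. The learner sees a fresh $o_t\sim M(\pi_t)$ and a reward $r_t\in[-1,1]$ with conditional mean $\langle\phi(o_t),\theta_t\rangle$.

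An *oblivious* adversary fixes every $\theta_t$, and the law of $r_t$ given $o_t$, in advance. An *adaptive* adversary may use the entire past, including the learner's past coins. Both know $M$ and the learner's algorithm.

Write $\mu(\pi)=\mathbb E_{o\sim M(\pi)}\phi(o)$, and extend $\mu$ linearly to finite mixtures of policies. Let $\mathcal K$ be the closed convex hull of $\mu(\Pi)$. The learner does not know $\mathcal K$. Its regret is
$$\mathrm{Reg}(T)=\mathbb E\Big[\max_{v\in\mathcal K}\sum_{t=1}^T\langle v,\theta_t\rangle-\sum_{t=1}^T r_t\Big].$$

In reinforcement learning, a round is an episode and $o_t$ is its trajectory. In supervised learning, a policy is a hypothesis $h$ and $o=(x,h(x))$.

**Stochastic learning oracle.** Let $C\ge1$ and $\alpha\in[1/2,1)$. A *$(C,\alpha)$-oracle* for $\mathcal M$ is an algorithm $\mathcal A(w,n)$ that is given $w\in\mathbb B$ and $n\le T$. It plays $n$ rounds, sees their observations, and satisfies
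$$\mathbb E\sum_{i=1}^n\Big(\max_{v\in\mathcal K}\langle w,v\rangle-\langle w,\mu(\pi_i)\rangle\Big)\le Cn^\alpha\qquad\text{for every }M\in\mathcal M.$$
Each step of the oracle uses one of our $T$ rounds. We may interrupt it, and we may store and replay its policies. We have no other access to $\mathcal M$ or $\Pi$.

### 1.2 Overview of Results

Throughout, $\tilde O$ hides powers of $\log(2dT)$.

**Theorem 1.1.** *Given a $(C,\alpha)$-oracle for $\mathcal M$, there is an algorithm that, for every $M\in\mathcal M$ and every oblivious adversary, has*
$$\mathrm{Reg}(T)=\tilde O\big(d^{11}\,C\,T^{\alpha}\big).$$
*It runs the oracle for $O(T)$ steps and uses $\mathrm{poly}(d,T)$ additional time.*

Conversely, a hybrid learner becomes a stochastic learner when it is fed the rewards $\langle\phi(o_t),w\rangle$. So whenever the optimal stochastic exponent of a class is at least $1/2$, it equals the optimal hybrid exponent. The same holds among polynomial-time algorithms.

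The $d$-armed bandit has an oracle with zero regret, while its hybrid regret is $\Omega(\sqrt{dT})$ for $T\ge d$ (Auer et al., 2002). Thus both the restriction $\alpha\ge1/2$ and a polynomial factor in $d$ are needed. We have not optimized the power of $d$.

Obliviousness is also needed, and the cost of dropping it can be determined exactly. Define
$$\bar\alpha=\frac{2+\alpha}{5-2\alpha}>\alpha .$$

**Theorem 1.2.** *Let $\alpha\in[1/2,1)$.*

*(a) Given a $(C,\alpha)$-oracle, regret $\tilde O(d^{11}CT^{\bar\alpha})$ is achievable against adaptive adversaries, with the same overhead as in Theorem 1.1.*

*(b) There is a class with $d=2$ and a $(4,\alpha)$-oracle on which every learner has worst-case regret $\Omega(T^{\bar\alpha})$ against adaptive adversaries. This holds even with unlimited computation, and even if $\theta_t$ is revealed after each round.*

Theorem 1.1 transfers existing results from stochastic reinforcement learning. Section 5 gives the precise settings for the following corollary.

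**Corollary 1.3.** *Suppose the rewards are linear and chosen by an oblivious adversary, and only each episode's total reward is observed. Then regret $\tilde O(\sqrt T)$, times a polynomial in the model parameters, is achievable in linear MDPs, linear mixture MDPs, factored MDPs, undercomplete weakly revealing POMDPs, and Bellman-complete problems of low Bellman eluder dimension.*

### 1.3 Technical Overview

There are two obstacles. First, the oracle is slow. When $\alpha=1/2$, it needs about $T$ rounds on a single reward to reach accuracy $T^{-1/2}$, and the best policy in hindsight can change many times in that period. Second, while the oracle learns one reward, we are paid according to another.

**Epochs that pay for themselves.** We run continuous exponential weights on a convex body containing $\mathcal K$. During an epoch we freeze the distribution and learn policies that realize $2d$ points around its mean. We mix these policies so as to follow the recent rewards *more* aggressively than exponential weights would. If the rewards move enough to make the frozen distribution stale, this overshoot earns a surplus. If one of the points proves infeasible, we cut the body, which earns a surplus in the potential. We set the learning rate so that either surplus pays for learning all the policies again. The number of epochs then drops out of the regret bound.

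**Exploration that can be cancelled.** To learn a policy that realizes a point $y$, we choose the oracle's rewards by a cutting-plane method. The choice ensures that the oracle's deviations from $y$ can be offset by policies we have already found. However, we learn those deviations only after playing them.

Against an oblivious adversary, we start the oracle at a random time. If it finishes early, we spend the remaining rounds offsetting what it would have played had it started later. In every round, the expected feature vector is then close to $y$.

An adaptive adversary sees the start time. In that case we spread the oracle's steps out and, between steps, bet on any trend in the rewards. The lower bound shows that the resulting slowdown is unavoidable.

### 1.4 Technical Preliminaries

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For a sufficiently large absolute constant $A$, set
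$$\iota=\lceil A\log(2dT)\rceil,\qquad\lambda=\frac1{20},\qquad\rho=\frac1{2400\sqrt d}.$$
A probability is *negligible* if it is at most $\mathrm{poly}(d,T,\iota)\,2^{-\iota}$.

**Frames.** Let $\mathcal C\subset\mathbb R^d$ be a convex body and let $L\in\mathbb R^d$. Let $X$ have density proportional to $e^{\langle L,\cdot\rangle}$ on $\mathcal C$. A *frame* for $(\mathcal C,L)$ is a point $x$ and an invertible matrix $B$ such that the map $Z(v)=B^{-1}(v-x)$ satisfies
$$\|\mathbb EZ(X)\|\le\rho,\qquad \tfrac14I\preceq\mathrm{Cov}\,Z(X)\preceq I.$$
Write $G(v)=\max_{v'\in\mathcal C}\langle L,v'-v\rangle$. The following standard estimates are proved in Appendix A.

**Lemma 1.4.** *Every frame has these properties.*

*(a) If $\|u\|\le\lambda$, then $x+Bu\in\mathcal C$. Every halfspace whose boundary passes through $x+Bu$ has probability at most $4/5$.*

*(b) If $\|z\|\le1/2$, then $\log\mathbb Ee^{\langle z,Z(X)\rangle}\le\rho\|z\|+6\|z\|^2$.*

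*(c) If $v\in\mathcal C$, then $\|Z(v)\|\le5(d+G(v))$.*

*(d) If $0\le\gamma<1$, then $\mathbb Ee^{\gamma G(X)}\le(1-\gamma)^{-d}$.*

**Computation.** Each body we use is a ball of radius at most $2$ intersected with explicit halfspaces, and contains a ball of radius $1/T$. By log-concave rounding and sampling (Lovász and Vempala, 2006), a frame can be computed in time $\mathrm{poly}(d,T,\log(2+\|L\|))$ with negligible failure probability. We count real arithmetic operations and treat explicit convex programs as solved exactly.

**Failures.** Frame computations, and the phases of Section 3, return an incorrect output or exceed their budget with negligible probability. A correct output always exists, and in the analysis we substitute one whenever a failure occurs. The actual and corrected algorithms can be coupled to agree with probability at least $1-1/T$. Their regrets therefore differ by $O(1)$.

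### 1.5 Comparison to Prior Work

**Passive hybrid learning.** Wu, Sima and Szpankowski (2024) gave the first oracle-efficient learner for an unknown feature distribution. Okoroafor, Kleinberg and Kim (2026) and Buzaglo and Hazan (2026) then obtained statistical rates. Banihashem and Hajiaghayi (2026) obtained $\sqrt T$ regret for contextual bandits, given samples from the context distribution. These results allow adversary classes of infinite dimension, so ours does not subsume them. They do not cover environments that must be explored.

**Adversarial MDPs.** For tabular MDPs with unknown transitions and bandit feedback, Jin, Jin, Luo, Sra and Yu (2020) proved $\sqrt T$ regret. Li and Tsuchiya (2026) and Zhang (2026) sharpened this to the minimax rate. For linear MDPs, Liu, Wei and Zimmert (2024) obtained $\sqrt T$ regret inefficiently. Efficient algorithms followed from Liu, Wei and Zhou (2026), Kulkarni et al. (2026), and Levy et al. (2026). The closest to our work is that of Liu, Wei and Zhou, who reduce a linear MDP to a linear bandit over the unknown set $\mathcal K$. We take the same view of $\mathcal K$ but assume nothing about the dynamics. In exchange, our polynomial factors are large.

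**General classes.** Foster et al. (2022) and Liu, Wei and Zimmert (2025a,b) bound adversarial and hybrid regret using decision-estimation coefficients. Their algorithms solve minimax problems over the whole class, and the coefficient must be bounded for each application. Theorem 1.1 needs only a stochastic regret bound, and it preserves computational efficiency.

**Techniques.** Exponential weights on an outer body, with feasibility tests and cuts at points near the mean, comes from Ito et al. (2019). Van Erven et al. (2025) adapted this approach to approximate action sets. Negative regret pays for restarts in bandit convex optimization (Hazan and Li, 2016; Bubeck, Lee and Eldan, 2017), and absorbs estimation error in local norms in Lee et al. (2020).

Deriving separation from optimization is classical (Grötschel, Lovász and Schrijver, 1988). Miryoosefi et al. (2019) use a reinforcement learning oracle to reach a target feature vector. Our bets are a simple form of coin betting (Orabona and Pál, 2016). The new ingredients are the overshoot that pays for each epoch, the choice of oracle calls whose deviations can be offset, and the two schedules that offset them.

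## 2 Oracle-Efficient Hybrid Learning

Section 2.1 gives a hybrid learner that uses a subroutine called a tracker. Section 2.2 derives the upper bounds from it.

### 2.1 Regret Guarantee Using Trackers

**Definition 2.1.** A *tracker* for a target $y\in2\mathbb B$ proceeds in steps, each of which uses one round. Its steps are grouped into phases of predetermined lengths. It exposes a mixture of policies, which changes only when a phase ends. When a phase ends, it may instead halt and report a *cut*. It has *cost* $\mathcal E$ against a type of adversary if the following hold.

1. Any cut is a vector $u\in\mathbb B$ with $\langle u,v-y\rangle\le-1/T$ for all $v\in\mathcal K$.
2. If $\nu^{(i)}$ is the mixture exposed before step $i$, then $\sum_{i\le T}\|\mu(\nu^{(i)})-y\|\le\mathcal E$.
3. Consider any caller that sees only the tracker's exposed mixtures and cuts, and decides whether to give it each round before it acts in that round. Conditionally on the history at the tracker's creation, the set $I$ of rounds it receives satisfies
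$$\mathbb E\sum_{t\in I}\langle y-\mu(\pi_t),\theta_t\rangle\le\mathcal E.$$

**Theorem 2.2.** *With trackers of cost $\mathcal E\ge\sqrt T$, Algorithm 1 has regret $\tilde O(d^5\mathcal E)$ against the same type of adversary.*

**Algorithm 1 (Hybrid learner).** Let $\Xi=\tilde O(d^2\mathcal E)$ be as in Lemma 2.4 below. Set $\gamma=\rho^2/(8d)$ and $\eta=\gamma/\Xi$. Start with $\mathcal C=2\mathbb B$ and $L=0$, and repeat the following epoch.

1. Compute a frame $(x,B)$ for $(\mathcal C,L)$ and set $z=0$. For each $(k,s)\in[d]\times\{\pm1\}$, create a tracker for $y_{k,s}=x+s\lambda B\mathbf e_k$. Let $\nu_{k,s}$ denote its currently exposed mixture.
2. In each round, draw $(k,s)$ uniformly. Then do one of the following, each with probability $1/3$.
   - *Track.* Give the round to tracker $(k,s)$.
   - *Estimate.* Play $\nu_{k,s}$, set $\hat g_t=60d\,s\,r_t\,\mathbf e_k$, and add $\eta\hat g_t$ to $z$. In all other rounds, $\hat g_t=0$.
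   - *Exploit.* Write $x+120Bz$ as a convex combination of the $2d$ targets. Play the same combination of their exposed mixtures.
3. End the epoch when $\|z\|\ge\rho$, when a tracker reports a cut, or after round $T$. Replace $L$ by $(1-\gamma)L+B^{-\top}z$. If the tracker for $y$ reported a cut $u$, intersect $\mathcal C$ with $\{v:\langle u,v-y\rangle\le0\}$.

The targets lie in $\mathcal C$ by Lemma 1.4(a). The exploit step is possible because $\|z\|<\rho$ implies $\|120z\|_1\le\lambda$. Since $60d\eta\le\rho$, we always have $\|z\|\le2\rho$. Cuts preserve the inclusion $\mathcal K+\mathbb B/T\subseteq\mathcal C$.

We index epochs by $j$, and write $j(t)$ for the epoch of round $t$. Let $z_j$ be the final value of $z$ in epoch $j$, and let $I_j$ indicate that the epoch ends with a cut. Define
$$g_t=B_{j(t)}^\top\theta_t,\qquad \epsilon_t=\sum_{k,s}\|\mu(\nu_{k,s})-y_{k,s}\|\le 6d,$$
using the mixtures exposed at the start of round $t$. Let $\mathbb E_t$ condition on the past and on $\theta_t$. The $k$th coordinate of $\mathbb E_t\hat g_t$ is $10\langle\mu(\nu_{k,+})-\mu(\nu_{k,-}),\theta_t\rangle$, so
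$$\|\mathbb E_t\hat g_t-g_t\|\le10\epsilon_t.\tag{1}$$

**Lemma 2.3 (Potential).** *For every $v\in\mathcal K$,*
$$\eta\sum_t\langle\hat g_t,Z_{j(t)}(v)\rangle+\gamma\sum_jG_j(v)\le d\log(2T)+\sum_j\Big(2d\gamma+\frac{\rho^2}4+19\|z_j\|^2-\frac{I_j}{15}\Big).$$

*Proof.* Let $p_j$ be the density associated with $(\mathcal C_j,L_j)$. On $\mathcal C_{j+1}$, the update gives
$$p_{j+1}(v)=p_j(v)\,e^{\gamma G_j(v)+\langle z_j,Z_j(v)\rangle}/\Omega_j,$$
where
$$\Omega_j=\mathbb E_{X\sim p_j}\big[e^{\gamma G_j(X)}\,e^{\langle z_j,Z_j(X)\rangle}\,\mathbf 1\{X\in\mathcal C_{j+1}\}\big].$$
Apply Hölder's inequality with exponents $(3,3,3)$, and then parts (d), (b) and (a) of Lemma 1.4. This yields
$$\log\Omega_j\le2d\gamma+\rho\|z_j\|+18\|z_j\|^2-I_j/15.$$
Also $\rho\|z_j\|\le\rho^2/4+\|z_j\|^2$.

The final body contains $v+\mathbb B/T$. By Jensen's inequality on that ball, the final density at $v$ is at most $1/\mathrm{vol}(\mathbb B/T)=(2T)^dp_1(v)$. Summing $\log(p_{j+1}(v)/p_j(v))$ over $j$ proves the lemma. ∎

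Fix a $1/T$-net $\mathcal N\subseteq\mathcal K$ of size at most $(3T)^d$.

**Lemma 2.4 (Estimation).** *There is $\Xi=\tilde O(d^2\mathcal E)$, depending only on $d,T,\mathcal E$, such that outside an event of negligible probability,*
$$2d\mathcal E+2\sum_{t:\,j(t)=j}\epsilon_t\le\Xi\quad\text{for every }j,\tag{2}$$
$$\sum_t\langle g_t-\hat g_t,Z_{j(t)}(v)\rangle\le\Xi\sum_j\big(d+G_j(v)\big)\quad\text{for every }v\in\mathcal N.\tag{3}$$

*Proof.* Except with negligible probability, every index $(k,s)$ is chosen for tracking in every window of $6d\iota$ rounds. Property 2 of trackers then bounds the sum of $\epsilon_t$ over an epoch by $12d^2\iota\mathcal E$. This gives (2). Together with (1) and Lemma 1.4(c), it also bounds the contribution of $g_t-\mathbb E_t\hat g_t$ to (3).

For the martingale part we need a crude bound on $L$. Put $D_j=d+4\|L_j\|$. Lemma 1.4(c) gives $\|Z_j\|\le5D_j$ on $\mathcal C_j$. This body contains a ball of radius $1/T$, so $\|B_j^{-1}\|\le5TD_j$. Hence $D_{j+1}\le2TD_j$, and
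$$D_j\le d(2T)^T.\tag{4}$$

For each $v\in\mathcal N$ and each power of two $R\in[1,10d(2T)^T]$, Azuma's inequality gives
$$\sum_t\langle\mathbb E_t\hat g_t-\hat g_t,Z_{j(t)}(v)\rangle\,\mathbf 1\{\|Z_{j(t)}(v)\|\le R\}\le240\,dR\sqrt{Td\iota}$$
except with probability $e^{-2d\iota}$. The union of these failures is negligible. Take the smallest such $R$ with $R\ge5\max_j(d+G_j(v))$. All the indicators then equal one, and $R\le10\sum_j(d+G_j(v))$. Since $\mathcal E\ge\sqrt T$, this proves (3). ∎

*Proof of Theorem 2.2.* We compare both the benchmark and the learner with the centers $x_{j(t)}$.

For the benchmark, note that $\langle v-x_{j(t)},\theta_t\rangle=\langle g_t,Z_{j(t)}(v)\rangle$. Combine Lemma 2.3 with (3). The terms $G_j(v)$ cancel because $\gamma=\eta\Xi$. Passing from $\mathcal N$ to $\mathcal K$ costs at most $1$, so outside a negligible event,
$$\max_{v\in\mathcal K}\sum_t\langle v-x_{j(t)},\theta_t\rangle\le1+\frac{d\log(2T)}\eta+\frac1\eta\sum_j\Big(3d\gamma+\frac{\rho^2}4+19\|z_j\|^2-\frac{I_j}{15}\Big).\tag{5}$$
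On that event the inequality fails by at most $O(T+T/\eta)$.

For the learner, let $z^t$ be the value of $z$ before round $t$. The point the learner aims at is $y_{k,s}$ when it tracks or estimates, and $x+120Bz^t$ when it exploits. The conditional mean of this point is $x+40Bz^t$. In estimate and exploit rounds, the mixture played misses it by at most $\epsilon_t$. Tracking rounds lose at most $2d\mathcal E$ per epoch in expectation, by property 3.

By (1), $40\langle z^t,g_t\rangle\ge40\,\mathbb E_t\langle z^t,\hat g_t\rangle-\epsilon_t$. Moreover, within epoch $j$,
$$2\eta\sum_t\langle z^t,\hat g_t\rangle=\|z_j\|^2-\eta^2\sum_t\|\hat g_t\|^2.$$
Using (2), we obtain
$$\mathbb E\sum_t\big(\langle x_{j(t)},\theta_t\rangle-r_t\big)\le\frac1\eta\,\mathbb E\sum_j\big(\gamma-20\|z_j\|^2\big)+20\eta T(60d)^2+1.\tag{6}$$

Add the expectation of (5) to (6), and use $4d\gamma=\rho^2/2$:
$$\mathrm{Reg}(T)\le O\Big(\frac{d\log(2T)}\eta+\eta d^2T\Big)+\frac1\eta\,\mathbb E\sum_j\Big(\frac34\rho^2-\|z_j\|^2-\frac{I_j}{15}\Big).$$
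Every epoch except the last has $\|z_j\|\ge\rho$ or $I_j=1$, so its summand is negative. The last summand is at most $1$. Since $1/\eta=\Theta(d^2\Xi)$ and $\Xi\ge\sqrt T$, the regret is $\tilde O(d^3\Xi)=\tilde O(d^5\mathcal E)$. ∎

### 2.2 Proof of Theorems 1.1 and 1.2(a)

Lemma 3.1 below supplies trackers of cost $\tilde O(d^6CT^\alpha)$ and $\tilde O(d^6CT^{\bar\alpha})$ for the two types of adversary. Theorem 2.2 then gives both regret bounds. Each round involves $O(1)$ oracle steps. The remaining work consists of computing frames, solving explicit convex programs, and linear algebra. By (4), it takes $\mathrm{poly}(d,T)$ time. ∎

## 3 Reduction to the Stochastic Learning Oracle

**Lemma 3.1.** *A $(C,\alpha)$-oracle yields trackers of cost $\tilde O(d^6CT^\alpha)$ against oblivious adversaries, and of cost $\tilde O(d^6CT^{\bar\alpha})$ against adaptive adversaries.*

Fix the target $y$. The phases are indexed by $N=1,2,4,\dots$. Phase $N$ has at least $N$ steps, so only phases with $N\le T$ are used. For phase $N$, set
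$$c=3C\sqrt{d\iota}\,N^\alpha,\qquad\kappa=4000\,d^{3/2}\iota,\qquad\varepsilon_N=\frac{4\kappa c}N,\qquad J=24d^2\iota^3.$$
The mixture $\bar\nu$ exposed during phase $N$ will satisfy $\|\mu(\bar\nu)-y\|\le\varepsilon_N$. For $N=1$, any policy does.

Each phase must produce a cut or a mixture of accuracy $\varepsilon_{2N}$. One of these always exists: a cut if $\mathrm{dist}(y,\mathcal K)\ge1/T$, and a mixture otherwise. Section 3.1 describes the oracle calls that find one. Sections 3.2 and 3.3 schedule those calls so that they cost little regret.

### 3.1 Choosing the Oracle's Rewards

A *run* with direction $u$ and horizon $n$ executes $\mathcal A(u,n)$ and maintains the partial sum $\Delta=\sum_i(\phi(o_i)-y)$. It stops and is called *high* as soon as $\langle u,\Delta\rangle\ge3c$. It stops and is called *low* as soon as $\langle u,\Delta\rangle\le-3c$. If neither happens, it is *complete*. The *mixture* of a run is uniform over the policies it played.

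We keep a library of high runs, with final sums $\Delta_l$, lengths $n_l$ and mixtures $\nu_l$. The library defines a body and a norm:
$$Q=\{w\in\mathbb B:\langle w,\Delta_l\rangle\le c\text{ for all }l\},\qquad|f|_Q=\max_{w\in Q}|\langle w,f\rangle|\le\|f\|.$$
Since $w=0$ is strictly feasible, convex duality gives
$$\max_{w\in Q}\langle w,f\rangle=\min_{\beta\ge0}\Big\{c\sum_l\beta_l+\Big\|f-\sum_l\beta_l\Delta_l\Big\|\Big\}.\tag{7}$$
For a minimizer $\beta$, set $\omega_l(f)=\beta_ln_l$. These weights satisfy $\sum_l\omega_l(f)\le N|f|_Q/c$.

**Algorithm 2 (Refinement).** Start with an empty library.

1. Compute a frame $(w,B)$ for $(Q,0)$.
2. For each stage $j=0,\dots,\log_2N$, set $\lambda_j=\lambda(1-j/(2\iota))$. For each of the $2d$ directions $u=w\pm\lambda_jB\mathbf e_k$, make a batch of $\iota$ independent runs with horizon $2^j$. As soon as any run is high, add it to the library and return to step 1.
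3. If all stages finish, consider the last batch, which has horizon $N$. If all its runs are low, output its direction as a cut.
4. Otherwise, take a complete run from that batch, with sum $\Delta$ and mixture $\nu$. Output the mixture of $\nu$ and the $\nu_l$ with weights proportional to $N$ and $\omega_l(-\Delta)$.

Each stage probes slightly inside the region probed by the previous stage. This lets us control the individual policies of a run, although each is played only once.

**Lemma 3.2.** *Algorithm 2 makes at most $J$ runs. Outside an event of negligible probability, the following hold.*

*(a) For every library that occurs and every $f\in\mathbb R^d$,*
$$\Big\|f-\sum_l\omega_l(f)(\mu(\nu_l)-y)\Big\|\le|f|_Q.$$

*(b) In any run, let $v_i=\mu(\pi_i)-y$, and let $Q$ be the body at the start of the run. Then $\sum_i|v_i|_Q\le\kappa c$, and every partial sum $\Delta$ has $|\Delta|_Q\le\kappa c$.*

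*(c) The output is a valid cut or a mixture of accuracy $\varepsilon_{2N}$.*

*Proof.* All directions lie in $Q\subseteq\mathbb B$ by Lemma 1.4(a). A high run adds a constraint that its own direction violates. By the same lemma, this shrinks the volume of $Q$ by a factor of at most $4/5$. Since $\|\Delta_l\|\le3N$ and $c\ge3$, the body always contains $\mathbb B/N$. So there are at most $5d\iota$ high runs, and at most $J$ runs in total.

Let $h(u)=\max_{v\in\mathcal K}\langle u,v-y\rangle$. Call a run *good* if $\sum_i(h(u)-\langle u,v_i\rangle)\le c$. The summands are nonnegative, so stopping early only decreases the sum. By Markov's inequality, each run is good with probability at least $1/2$. Applying Azuma's inequality in each coordinate, we may therefore assume, outside a negligible event, that:

- every finished batch contains a good run;
- every prefix of every run has $\|\Delta-\sum_iv_i\|\le c$.

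In particular, $\|\Delta_l-n_l(\mu(\nu_l)-y)\|\le c$. Part (a) now follows from (7).

A good run of length $n'$ satisfies $n'h(u)\le\langle u,\Delta\rangle+2c$. Hence
$$h(u)\le-c/N\ \text{ if it is low},\qquad h(u)\le5c/n\ \text{ if it is complete with horizon }n.\tag{8}$$

Part (b) is immediate at stage $0$. Consider a run at stage $j\ge1$, with direction $u$ and horizon $n=2^j$. Stage $j-1$ finished with the same frame. By (8) and convexity, $h\le10c/n$ on the set $\{w+Ba:\|a\|_1\le\lambda_{j-1}\}$. This set contains $u\pm B\mathbf e_k/(40\iota)$ for every $k$. Therefore
$$\frac{\|B^\top v_i\|_\infty}{40\iota}\le\sigma_i,\qquad\text{where }\sigma_i=\frac{10c}n-\langle u,v_i\rangle.$$

The stopping rule keeps $\langle u,\Delta\rangle\ge-4c$, so $\sum_i\langle u,v_i\rangle\ge-5c$. It follows that $\sum_i\sigma_i\le15c$ and $\sum_i|\langle u,v_i\rangle|\le25c$. By Lemma 1.4(c), every $w'\in Q$ has $\|B^{-1}(w'-u)\|\le6d$. Thus
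$$\sum_i|v_i|_Q\le25c+6d^{3/2}\cdot40\iota\cdot15c\le(\kappa-1)c.$$
Adding the sampling error $c$ gives the bound on partial sums.

For (c), if all runs in the last batch are low, then (8) gives $h(u)\le-c/N\le-1/T$. Otherwise, (a) and (b) show that the output has error at most $(c+\kappa c)/N\le\varepsilon_{2N}$. ∎

**Offsets.** For $|f|_Q\le c/N$, let $\mathrm{Off}(f)$ play each $\nu_l$ with probability $\omega_l(f)$, and $\bar\nu$ with the remaining probability. On the event of Lemma 3.2,
$$\|\mu(\mathrm{Off}(f))-y-f\|\le c/N+\varepsilon_N\le2\varepsilon_N.\tag{9}$$
For any other $f$, set $\mathrm{Off}(f)=\bar\nu$.

### 3.2 Scheduling Against an Oblivious Adversary

Set $a=1/(4\kappa N)$ and $U=N+\lceil\iota/a\rceil$. The phase consists of $J$ slots of $U+N$ steps, with one run of Algorithm 2 in each slot. Unused slots play $\bar\nu$. The output is withheld until the phase ends.

In each slot, draw an independent delay $S\in\{0,\dots,U\}$ with
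$$\Pr[S\le s]=e^{-a(U-s)}.$$
Write $q(s)=\Pr[S=s]$ and $F_\tau=\Pr[S+N<\tau]$. The $i$th step of the run is executed at step $S+i$ of the slot. At each step $\tau>S+N$, the run is over, and we play
$$\mathrm{Off}(-f_\tau/F_\tau),\qquad\text{where }f_\tau=\sum_iq(\tau-i)\,(\phi(o_i)-y).$$
The sum is over the steps of the run, and the offset uses the library from the start of the slot. All other steps play $\bar\nu$.

**Lemma 3.3.** *At every fixed step of the phase, the policy $\pi$ played satisfies $\|\mathbb E\mu(\pi)-y\|\le4\varepsilon_N$, conditionally on the earlier phases.*

*Proof.* Consider step $\tau$ of a slot. If $\tau\le N$, we play $\bar\nu$ except with probability $\Pr[S\le N]\le e^{-\iota}$, which suffices.

Let $\tau>N$. For $1\le i\le N$,
$$q(\tau-i)\le ae^{aN}F_\tau\le2aF_\tau.$$
As a function of $i$, this weight is first zero and then decreasing, so its superlevel sets are intervals. By Lemma 3.2(b), the sum of $\phi(o_i)-y$ over any interval has $Q$-norm at most $2\kappa c$. Integrating over levels gives
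$$|f_\tau/F_\tau|_Q\le4a\kappa c=c/N.$$
So (9) applies, outside a negligible event.

The transcript of the run is independent of $S$. Whether the run has an $i$th step is decided before $o_i$ is drawn. Hence the steps of the run contribute exactly
$$\sum_iq(\tau-i)\,\mathbb E\big[\mathbf 1\{\text{step }i\text{ occurs}\}\,v_i\big]=\mathbb Ef_\tau$$
to $\mathbb E\mu(\pi)-y$.

The offset is played with probability $F_\tau$, independently of the transcript. By (9), it contributes $-\mathbb Ef_\tau$, up to an error of $2\varepsilon_N$ and a negligible term. Playing $\bar\nu$ contributes at most $\varepsilon_N$ in norm. The negligible terms total at most $1/T\le\varepsilon_N$. ∎

*Proof of Lemma 3.1, oblivious case.* Phase $N$ has $\tilde O(d^{7/2}N)$ steps, and $\varepsilon_N=\tilde O(d^2CN^{\alpha-1})$. So the sum of $\varepsilon_N$ over the first $T$ steps is $\tilde O(d^6CT^\alpha)$. Together with Lemma 3.2(c), this gives properties 1 and 2.

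For property 3, note that a phase ignores rewards, and the law of its observations does not depend on which rounds it receives. We may therefore draw its whole transcript when it begins. The caller learns nothing about this transcript until the phase has completed its predetermined number of steps.

Thus, given the earlier phases, the transcript is independent of whether a given step of the phase is executed, and of the round $t$ in which that happens. Since the sequence $(\theta_t)$ is fixed, Lemma 3.3 bounds the expected deficit of that step by $4\varepsilon_N$. Summing over steps gives property 3. ∎

### 3.3 Scheduling Against an Adaptive Adversary

We first choose a basis of offsets. For the current frame $(w,B)$ of $Q$, let $D=(BB^\top+ww^\top)^{1/2}$. Parts (a) and (c) of Lemma 1.4 give
$$\lambda\|Df\|\le|f|_Q\le6d\|Df\|.$$
So the vectors $a_k=\frac c{6dN}D^{-1}\mathbf e_k$ satisfy $|a_k|_Q\le c/N$.

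Call each policy $\pi$ that Algorithm 2 asks to play a *request*. Write $\mu(\pi)-y=\sum_k\zeta_ka_k$, so that $\|\zeta\|_1\le120d^{3/2}N|\mu(\pi)-y|_Q/c$. Set
$$m=\lceil N^{2(1-\alpha)/3}\rceil,\qquad\chi(\pi)=\frac{2d\iota\|\zeta\|_1}{\sqrt m}.$$
The quantities $\zeta$ and $\chi$ appear only in the analysis. There are at most $JN$ requests, and Lemma 3.2(b) gives
$$\mathbb E\sum_{\text{requests }\pi}\min\{\chi(\pi),1\}=\tilde O\big(d^6N/\sqrt m\big).\tag{10}$$

While a request is pending, we maintain $2d$ wealths $W_{k,s}$ and the bets $b_k=(W_{k,+}-W_{k,-})/(2\sqrt m)$. Each step does one of the following.

- With probability $1/(3m)$, it plays the request.
- With probability $1/3$, it draws $(k,s)$ uniformly, plays $\mathrm{Off}(sa_k)$, and sets $\hat f=s\,r_t\,\mathbf e_k$. In all other steps, $\hat f=0$.
- With probability $1/3$, it plays $\mathrm{Off}(\frac1d\sum_kb_ka_k)$.
- Otherwise, it plays $\bar\nu$.

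It then multiplies every $W_{k,s}$ by $1+s\hat f_k/(2\sqrt m)$.

The steps are divided into blocks, and all wealths are reset to $1/(2dT)$ when a block starts. A block ends when the request is played, when it has lasted $m$ steps, or when some wealth reaches $1$. In particular, $|b_k|\le1/2$.

The phase lasts exactly $24m(JN+\iota)$ steps, and plays $\bar\nu$ once Algorithm 2 has finished. By a Chernoff bound, Algorithm 2 finishes in time except with probability $e^{-\iota}$.

*Proof of Lemma 3.1, adaptive case.* Condition on the past, the pending request and $\theta_t$. Put $f_k=\langle a_k,\theta_t\rangle/(3d)$, and suppose that (9) holds for the current library. Then $|\mathbb E\hat f_k-f_k|\le\varepsilon_N/d$. The expected deficit $\mathbb E\langle y-\mu(\pi_t),\theta_t\rangle$ of the step is at most $2\varepsilon_N-\langle b+\frac dm\zeta,f\rangle$.

If $\chi\le1$, then $\frac dm\|\zeta\|_1\le1/2$. In any case, the request itself contributes at most $1/m$ to the deficit. So the expected deficit is at most
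$$\begin{cases}3\varepsilon_N-\mathbb E\langle b+\frac dm\zeta,\hat f\rangle&\text{if }\chi\le1,\\[2pt]3\varepsilon_N+\frac1m-\mathbb E\langle b,\hat f\rangle&\text{if }\chi>1.\end{cases}\tag{11}$$
If (9) fails, this bound is off by $O(1)$, which has a negligible total effect.

Over a block, $\sum\langle b,\hat f\rangle$ is the change in total wealth. It is at least $-1/T$, and at least $1-1/T$ if some wealth reached $1$. No wealth ever exceeds $3/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every prefix of the block satisfies
$$\Big|\sum\hat f_k\Big|\le2\sqrt m\,\big(\log(3dT)+\tfrac14\big)\le2\sqrt m\,\iota\quad\text{for all }k,$$
and therefore $\big|\sum\langle\frac dm\zeta,\hat f\rangle\big|\le\chi$.

Now sum (11) until the caller stops. Set aside $3\varepsilon_N$ per step and $1/T$ per block, and charge the rest to the requests. Each request waits at most $3m$ steps in expectation.

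- If $\chi>1$, the expected charge is at most $3$.
- If $\chi\le1$, a block in which some wealth reached $1$ has no positive charge. Any other block costs at most $\chi$. All but one of these other blocks last $m$ steps, so the expected charge is at most $4\chi$.

By (10), the expected deficit of the phase is
$$\tilde O\big(mJN\varepsilon_N+d^6N/\sqrt m\big)=\tilde O\big(d^6CN^{(2+\alpha)/3}\big).$$
The same expression bounds the sum of $\varepsilon_N$ over the phase. Phase $N$ has at least $N^{(5-2\alpha)/3}$ steps, so only phases with $N\le2T^{3/(5-2\alpha)}$ are reached. Summing over them gives properties 2 and 3 with cost $\tilde O(d^6CT^{\bar\alpha})$. Property 1 follows from Lemma 3.2(c). ∎

## 4 Lower Bound for Adaptive Adversaries

The hard environment is a lock that must be opened one key at a time. Each key has a side effect whose sign the adversary knows and the learner does not.

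*Proof of Theorem 1.2(b).* Let $\Pi=[0,1]\cup\{+,-\}$. An environment is specified by an integer $N$, signs $\sigma_1,\dots,\sigma_N$, and distinct keys $\xi_1=0,\xi_2,\dots,\xi_{N+1}\in[0,1]$. Put $\varepsilon=N^{\alpha-1}$. Every observation shows $N$ and a deterministic feature vector:

- the policies $\pm$ have features $(0,\pm1)$;
- for $i\le N$, key $\xi_i$ has feature $(0,\sigma_i)$ and also reveals $\xi_{i+1}$;
- key $\xi_{N+1}$, the *prize*, has feature $(\varepsilon,0)$;
- every other policy has feature $0$.

*The oracle.* Given $w$, spend one round to see $N$. If $|w_2|\ge\varepsilon w_1$, play the better of $\pm$, which is optimal. Otherwise, open the lock and then play the prize. The regret is at most $2+2\varepsilon\min\{n,N\}\le4n^\alpha$.

*The adversary.* Fix a learner and take $N=\lceil T^{3/(5-2\alpha)}\rceil$. Draw the signs and the keys other than $\xi_1$ independently and uniformly. Almost surely, the learner never guesses an unrevealed key.

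Condition on the public history before round $t$, including all past $\theta$'s. Let $\xi_i$ be the first key not yet played. Let $p_t$ be the probability that the learner plays it now, and let $m_t$ be the posterior mean of $\sigma_i$. Once the prize is revealed, set $p_t=m_t=0$. The adversary plays
$$\theta_t=\tfrac12(1,s_t),\qquad\text{where }s_t\in\{\pm1\}\text{ has mean }-\tfrac12\sqrt{p_t}\,(\sigma_i-m_t).$$
Rewards are noiseless.

Given the public history, the learner's choice is independent of $(\sigma_i,s_t)$. We also have $\mathbb Es_t=0$ and $\mathbb E[\sigma_is_t]=-\frac12\sqrt{p_t}(1-m_t^2)$. Comparing with the prize gives
$$\mathrm{Reg}(T)\ge\frac\varepsilon2\,\mathbb E\big|\{t:\pi_t\ne\xi_{N+1}\}\big|+\frac14\,\mathbb E\sum_tp_t^{3/2}(1-m_t^2).\tag{12}$$

If the learner plays $\xi_i$, then $m_{t+1}=0$. Otherwise, Bayes' rule gives $m_{t+1}=m_t-\frac12\sqrt{p_t}(1-m_t^2)s_t$. So the conditional mean of $m_{t+1}^2$ is at most $(1-p_t)m_t^2+p_t/4$. Telescoping from $m_1=0$ yields
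$$\mathbb E\sum_tp_t(1-m_t^2)\ge\frac34\,\mathbb E\sum_tp_t.$$

If the prize is revealed with probability below $1/2$, the first term of (12) is at least $\varepsilon T/4$. Otherwise, $\mathbb E\sum_tp_t\ge N/2$. Since $p^{3/2}(1-m^2)\ge(p(1-m^2))^{3/2}$, Jensen's inequality then bounds the second term below by $\frac14(3N/8)^{3/2}T^{-1/2}$. Both quantities are $\Omega(T^{\bar\alpha})$. Some fixed environment attains at least this average. ∎

## 5 Application to Reinforcement Learning

Consider episodes of length $H$, with known per-step features $\psi_h\in\mathbb R^{d_0}$ of norm at most $1$. The reward at step $h$ of episode $t$ is $\langle\psi_h,\theta_{t,h}\rangle$, where $\|\theta_{t,h}\|\le\sqrt{d_0}$. The learner sees the trajectory and its total reward.

*Proof of Corollary 1.3.* Take $\phi=H^{-1/2}(\psi_1,\dots,\psi_H)$ and divide the rewards by $H\sqrt{d_0}$. This is the setting of Section 1.1 with $d=Hd_0$.

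A fixed $w\in\mathbb B$ defines known, bounded per-step rewards, which we shift and scale into $[0,1]$. For such rewards, each algorithm below has regret $\til=\tilde O(\sqrt n)$ over $n$ episodes with high probability, up to a polynomial in $H$ and the listed parameters.

| Environment | Reward features | Oracle | Parameters |
|---|---|---|---|
| Linear MDP | the transition features | LSVI-UCB (Jin, Yang, Wang and Jordan, 2020) | $d_0$ |
| Linear mixture MDP | arbitrary | UCRL-VTR (Ayoub et al., 2020) | mixture dimension |
| Factored MDP | normalized indicators of the reward scopes | UCRL-Factored (Osband and Van Roy, 2014) | size of the factored description |
| Undercomplete weakly revealing POMDP | indicator of the observation | OMLE (Liu, Chung, Szepesvári and Jin, 2022) | numbers of states, actions and observations; inverse revealing constant |
| MDP with a known realizable, Bellman-complete value class for each $w$ | arbitrary | GOLF (Jin, Liu and Miryoosefi, 2021) | uniform bounds on the Q-type Bellman eluder dimension and log covering number |

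With failure probability $1/T$, each is a $(C,1/2)$-oracle, where $C$ is polynomial in $H$, the listed parameters and $\log T$. Theorem 1.1 applies. ∎

The first row runs in polynomial time and recovers the dependence on $T$ of Liu, Wei and Zhou (2026). In every row, the hybrid learner needs only the planning or optimization routines that the stochastic learner already uses. We know of no earlier $\sqrt T$ bound for the last three rows with this feedback. Theorem 1.2(a) gives $\tilde O(T^{5/8})$ regret in all five settings against adaptive adversaries.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- K. Banihashem, M. Hajiaghayi (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
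- S. Bubeck, Y. T. Lee, R. Eldan (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- G. Buzaglo, E. Hazan (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.
- T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei (2025). An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan (2022). On the complexity of adversarial decision making. *NeurIPS*.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- E. Hazan, Y. Li (2016). An optimal algorithm for bandit convex optimization. Preprint.
- S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, K. Kawarabayashi (2019). Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu (2020). Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*.
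- C. Jin, Q. Liu, S. Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- A. Lazaric, R. Munos (2009). Hybrid stochastic-adversarial on-line learning. *COLT*.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- M. Li, T. Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
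- H. Liu, C.-Y. Wei, H. Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- H. Liu, C.-Y. Wei, J. Zimmert (2024). Towards optimal regret in adversarial linear MDPs with bandit feedback. *ICLR*.
- H. Liu, C.-Y. Wei, J. Zimmert (2025a). Decision making in hybrid environments: A model aggregation approach. *COLT*.
- H. Liu, C.-Y. Wei, J. Zimmert (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. Preprint.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- L. Lovász, S. Vempala (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.
- L. Lovász, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
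- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, R. Schapire (2019). Reinforcement learning with convex constraints. *NeurIPS*.
- P. Okoroafor, R. Kleinberg, M. P. Kim (2026). Oracle-efficient hybrid learning with constrained adversaries. arXiv:2603.04546.
- F. Orabona, D. Pál (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- I. Osband, B. Van Roy (2014). Near-optimal reinforcement learning in factored MDPs. *NeurIPS*.
- C. Wu, J. Sima, W. Szpankowski (2024). Oracle-efficient hybrid online learning with unknown distribution. *COLT*.
- M. Zhang (2026). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

## A Deferred Proof from Section 1.4

### A.1 Reference Lemma

**Lemma A.1** (Lovász and Vempala, 2007, Section 5). *Marginals of log-concave distributions are log-concave. Let $Y$ be a real log-concave variable with mean $0$ and variance $\sigma^2$. Then $\Pr[Y\ge0]\ge1/e$, the density of $Y$ is at most $1/\sigma$, and $\Pr[|Y|>s\sigma]\le e^{1-s}$ for all $s\ge0$.*

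### A.2 Proof of Lemma 1.4

For a unit vector $a$, let $Y=\langle a,Z(X)-\mathbb EZ(X)\rangle$. Its standard deviation lies in $[1/2,1]$.

(a) By Lemma A.1,
$$\Pr[\langle a,Z(X)-u\rangle>0]\ge\Pr[Y>\lambda+\rho]\ge1/e-2(\lambda+\rho)>1/5.$$
This holds for every unit $a$, which proves the halfspace bound. It also shows that no hyperplane separates $x+Bu$ from $\mathcal C$.

(b) The tail bound gives $\mathbb E|Y|^k\le e\cdot k!$. For $0\le s\le1/2$, it follows that
$$\mathbb Ee^{sY}\le1+e\sum_{k\ge2}s^k\le e^{6s^2}.$$
Take $z=sa$ and use $\|\mathbb EZ(X)\|\le\rho$.

(c) Let $\delta=1/(2(d+G(v)))$ and $X'=(1-\delta)X+\delta v\in\mathcal C$. Since $\langle L,X-v\rangle\le G(v)$, the density of $X'$ is at most $(1-\delta)^{-d}e^{\delta G(v)}\le2$ times the density of $X$. Hence
$$\delta\langle a,Z(v)\rangle=\mathbb E\langle a,Z(X')\rangle-(1-\delta)\,\mathbb E\langle a,Z(X)\rangle\le2(1+\rho)+\rho\le\tfrac52.$$
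Maximize over $a$.

(d) Choose $x^*\in\mathcal C$ with $G(x^*)=0$. The map $v\mapsto x^*+(1-\gamma)(v-x^*)$ sends $\mathcal C$ into itself and multiplies $G$ by $1-\gamma$. Changing variables gives
$$\int_{\mathcal C}e^{-(1-\gamma)G}\le(1-\gamma)^{-d}\int_{\mathcal C}e^{-G}.$$
The density of $X$ is proportional to $e^{-G}$, so this is the claim. ∎
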